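\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Improving on a Known Quantum State:\\
Thresholds and Critical Exponents in Local Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
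\begin{document}
\maketitle

\begin{abstract}
Let an unknown $d$-dimensional state lie within trace distance $R$ of a known state $\rho$. Accuracy $R$ is free. Li showed that accuracy $\eps\le c_0R$, for a small constant $c_0$, costs $\Theta(\Gamma/\eps^2)$ copies, where $\Gamma=dS^2+d^2R$ and $S=\Tr\sqrt\rho$. We study the transition between these ranges for arbitrary collective measurements and failure probability $1/3$. Write $\eps=(1-\eta)R$. The transition can be discontinuous: below an explicit number of copies, no procedure has any worst-case accuracy better than $R$. For a nearly flat center of rank $r\ge r_0$ and radius $R\le c(r/d)^{3/2}$, the copy complexity at every $\eps<R$ is
\[
 \Theta\bigl((\eta+\sqrt{r/d}\,)\,dr/\eps^2\bigr).
\]
For general spectra and $d\to\infty$ we find three behaviors. If $dR/S^2\to0$ and $o(d)$ eigenvalues carry almost all of $S$, the complexity at fixed $\eta$ is $(1+o(1))\Gamma(\eps^{-2}-R^{-2})$. If $dR/S^2\to0$ and a fixed fraction of $S$ lies beyond a fixed fraction of the spectrum, every improvement already costs $\Theta(\Gamma/\eps^2)$. If $dR/S^2\to\infty$, the complexity at fixed $\eta$ is $\Theta(\eta^2\Gamma/\eps^2)$.
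\end{abstract}
\noindent\textbf{Index terms:} Quantum state tomography, local minimax estimation, trace distance, phase transition, shrinkage.

\section{Introduction}

Consider a source whose state $\sigma$ is known to satisfy $T(\sigma,\rho)\le R$, where $\rho$ is a known reference and $T(\sigma,\rho)=\frac12\norm{\sigma-\rho}_1$. Tomography is useful in this situation only if its output is closer to $\sigma$ than the promise already guarantees. We ask how many copies are needed before this happens, and how the guarantee improves afterwards.

Li~\cite{Li} determined the minimax error in this model up to universal constants. It has order $\min\{R,\sqrt{\Gamma/n}\}$, with
\[
 \Gamma=dS^2+d^2R,\qquad S=\Tr\sqrt\rho.
\]
This gives the copy complexity for accuracies below roughly $10^{-6}R$. A constant-factor bound cannot tell whether the data help at all when the error is comparable to $R$, and \cite{Li} leaves the transition as $\eps/R\to1$ unresolved.

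The Gaussian mean in a Euclidean ball suggests a gradual answer. In high dimension, shrinking the data toward the center converts a small fraction of the sample budget into a proportional improvement~\cite{Pinsker}. We show that this picture can fail completely for tomography. Around the maximally mixed state, for large $d$ and $R$ below a constant, $cd^2/R^2$ copies leave the minimax accuracy \emph{exactly} equal to $R$, while a constant factor more copies halve it. Theorem~\ref{thm:threshold} gives a threshold of this kind for an arbitrary spectrum.

At a nearly flat center of rank $r$, and for small radius, the threshold has order $\sqrt d\,r^{3/2}/R^2$. This is the geometric mean of the costs of tomography inside the support and in the whole space. Theorem~\ref{thm:flat} gives matching bounds there at every accuracy below $R$. The upper bound uses an adaptive, center-dependent measurement that locates part of the range of $\sigma-\rho$ before $\sigma-\rho$ itself can be estimated.

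Theorem~\ref{thm:three} then describes the transition for general spectra in high dimension, whenever one of the two terms of $\Gamma$ dominates. A relative improvement $\eta$ costs a fraction of order $1$, $\eta$, or $\eta^2$ of the budget $\Gamma/R^2$, and the spectrum and radius decide which. In the linear case we obtain the exact asymptotic complexity. The promise is then worth precisely $\Gamma/R^2$ copies, to leading order.

Section~\ref{sec:model} contains the statements and their relation to earlier work, and Section~\ref{sec:facts} lists the results we use. The lower bounds occupy Sections~\ref{sec:threshold} and~\ref{sec:lower}, and the procedures are in Section~\ref{sec:upper}. Section~\ref{sec:assemble} combines them.

\section{Problem setting and main results}\label{sec:model}

\subsection{Statistical experiment and loss}

Let $d\ge2$ and $0<R\le1$. Let $\cB_R(\rho)$ be the set of all $d$-dimensional states within trace distance $R$ of $\rho$. A procedure knows $\rho$, $R$ and the target accuracy. It applies any POVM to $\sigma^{\otimes n}$ and must output a density matrix $\widehat\sigma$. Let $N(\rho,R,\eps)$ be the least $n\ge0$ for which some procedure satisfies
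\[
 \sup_{\sigma\in\cB_R(\rho)}\Prb_\sigma\{T(\widehat\sigma,\sigma)>\eps\}\le1/3.
\]
Thus $N=0$ for $\eps\ge R$. For $0<\eps<R$ we call $\eta=1-\eps/R$ the relative improvement. The eigenvalues of $\rho$ are $\lambda_1\ge\dots\ge\lambda_d$, and
\[
 S_k=\sum_{i\le k}\sqrt{\lambda_i},\qquad S=S_d.
\]
The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\begin{theorem}[No improvement below a threshold]\label{thm:threshold}
There are universal constants $c,C,r_0$ with the following property. Suppose that some index $j$ with $r_0\le j\le d$ satisfies
\begin{equation}\label{eq:threshold}
 R\le c\,j\lambda_j,\qquad n\le c\,\frac{\sqrt d\,j^{5/2}\lambda_j}{R^2}.
\end{equation}
Then, for every $n$-copy procedure, some $\sigma\in\cB_R(\rho)$ has
\[
 \Prb_\sigma\{T(\widehat\sigma,\sigma)\ge R\}\ge0.9.
\]
In particular, $N(\rho,R,\eps)>n$ for every $\eps<R$. Moreover, the worst-case expected error of every $n$-copy procedure is at least $(1-Ce^{-cj})R$.
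\end{theorem}

Call $\rho$ \emph{nearly flat of rank $r$} if it has rank $r$ and its nonzero eigenvalues lie in $[1/(2r),2/r]$.

\begin{theorem}[Every accuracy at a nearly flat center]\label{thm:flat}
There is a universal $c>0$ such that, if $\rho$ is nearly flat of rank $r\ge r_0$ and $R\le c(r/d)^{3/2}$, then
\[
 N(\rho,R,\eps)\asymp\Bigl(\eta+\sqrt{\frac rd}\Bigr)\frac{dr}{\eps^2}
 \qquad\text{for all }0<\eps<R.
\]
\end{theorem}

For general spectra we consider sequences of problems $(d,\rho,R)$ with $d\to\infty$. The centers are \emph{thin} if $S_k/S\to1$ for some $k=o(d)$. They \emph{have a bulk} if, for some fixed $\theta>0$, eventually $S-S_{\lceil\theta d\rceil}\ge\theta S$. A sequence that is not thin has a subsequence with a bulk.

\begin{theorem}[Three types of transition]\label{thm:three}
Let $d\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $dR/S^2\to0$ and the centers have a bulk with parameter $\theta$. Then eventually, for all $0<\eps<R$,
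\[
 c\,\theta^{9/2}\,\Gamma/\eps^2\le N(\rho,R,\eps)\le C\,\Gamma/\eps^2.
\]
\item[(b)] Suppose $dR/S^2\to0$ and the centers are thin. Then, for each fixed $\eta_0>0$ and uniformly over $0<\eps\le(1-\eta_0)R$,
\begin{equation}\label{eq:pinsker}
 N(\rho,R,\eps)=(1+o(1))\,\Gamma\Bigl(\frac1{\eps^2}-\frac1{R^2}\Bigr).
\end{equation}
\item[(c)] Suppose $dR/S^2\to\infty$. Then, for each fixed $\eta\in(0,1)$, eventually
\[
 N(\rho,R,\eps)\asymp\eta^2\,\Gamma/\eps^2,
\]
with constants that do not depend on $\eta$.
\end{enumerate}
\end{theorem}

These exponents are the extreme ones, also in finite dimension.

\begin{corollary}[Bounds at every center]\label{cor:all}
For every $d,\rho,R$ and every $0<\eps<R$ with $\eta\ge C/\sqrt d$,
\[
 c\,\eta^2\,\Gamma/\eps^2\le N(\rho,R,\eps)\le C\,\Gamma/\eps^2.
\]
If $dR\le cS^2$, the factor $\eta^2$ can be replaced by $\eta$. Without a promise, that is, for $R=1$, we have $N\asymp\eta^2d^2$ whenever $C/d\le\eta\le1/2$.
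\end{corollary}

\begin{remark}[Scope]
Corollary~\ref{cor:all} needs some lower bound on $\eta$, since for $R=1$ the output $I/d$ has error at most $1-1/d$ without using copies. We prove that the threshold in~\eqref{eq:threshold} has the optimal order in the settings of Theorems~\ref{thm:flat} and~\ref{thm:three}(a). We do not claim this for every spectrum. Theorem~\ref{thm:three} does not cover the crossover $dR\asymp S^2$.
\end{remark}

\subsection{Consequences and representative centers}

In the following examples $d$ is large. The statements with $\sim$ and the last row are for fixed $\eta$. The others hold for all $\eps<R$, with constants depending on $p$ in the third row.

\begin{center}
\begin{tabular}{lll}
\toprule
Known center & Radius & Copies\\
\midrule
$I/d$ & $R\le c$ & $\asymp d^2/\eps^2$\\
$P_r/r$, $r\ge r_0$ & $R\le c(r/d)^{3/2}$ & $\asymp(\eta dr+\sqrt d\,r^{3/2})/\eps^2$\\
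$\lambda_j\propto j^{-p}$, $0\le p<2$ & $R=o(S^2/d)$ & $\asymp dS^2/\eps^2$\\
$\lambda_j\propto j^{-p}$, $p\ge2$ & $R=o(S^2/d)$ & $\sim dS^2(\eps^{-2}-R^{-2})$\\
Pure state & $dR\to0$ & $\sim d(\eps^{-2}-R^{-2})$\\
Pure state & $dR\to\infty$ & $\asymp\eta^2d^2R/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

Power-law spectra change type at $p=2$. For $p<2$, the last half of the sum $\sum_{j\le d}j^{-p/2}$ is a fixed fraction of the total. For $p\ge2$, the first $d/\log d$ terms carry almost all of it. Thus $\Gamma$ fixes the scale of the problem but does not determine the shape of the transition.

At the maximally mixed center, $O(d/R^2)$ copies suffice to detect a deviation of size $R$~\cite{BOW}. Between this scale and $cd^2/R^2$, an experimenter can certify that the reference is wrong but, in the worst case, cannot produce a better one.

\subsection{Comparison with existing guarantees}

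\paragraph{Minimax rates.}
The global and rank-dependent complexities~\cite{OW,HHJWY,SSW}, the localized lower bounds of~\cite{KLMR,NZ}, and the arbitrary-center theorem of~\cite{Li} all determine the error only up to a constant factor. Applied to a ball, their converses require $\eps$ to be a small multiple of $R$. Corollary~\ref{cor:all} extends the complexity formula of~\cite{Li} to every fixed ratio $\eps/R<1$ in large dimension, and Theorems~\ref{thm:threshold}--\ref{thm:three} describe its dependence on that ratio. The transitions found by Cao and Bai~\cite{CB} concern a different task, certification of pure states by local measurements.

\paragraph{Exact constants and shrinkage.}
Formula~\eqref{eq:pinsker} has the form of Pinsker's theorem for a Euclidean ball~\cite{Pinsker}. Lahiry and Nussbaum obtained sharp quantum minimax constants for pure states in smoothness classes~\cite{LN1} and for quadratic loss at fixed dimension and rank~\cite{LN2}. Here the rank is unrestricted, the dimension grows, and both the promise and the loss are in trace norm. Our estimator for~\eqref{eq:pinsker} applies the matrix shrinkage of Efron and Morris~\cite{EM} to a purification.

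\paragraph{Antecedents of the threshold.}
The nearest classical effect we know of is due to Gavish and Donoho~\cite{GD}. In a spiked Gaussian model, their optimal shrinker for nuclear-norm loss discards some singular values that are already detectable. Our proof uses the standard subdifferential of the trace norm~\cite{Watson}, and the link between Schur sampling and increasing subsequences exploited in~\cite{OW}. The new steps are the family with a hidden kernel and an operator-norm bound on the posterior that holds for every collective measurement.

\paragraph{Inherited ingredients.}
Our procedures are built from random purification~\cite{TWZ}, Hayashi's measurement~\cite{Hayashi}, the second moments of Pelecanos \emph{et al.}~\cite{PSTW}, and the Gaussian outcome law of~\cite{Li}. The family in Section~\ref{sec:spectral} is the square-root family of~\cite{Li}, with a random isometry in place of the sign matrix. The mixture family in Section~\ref{sec:radiuslower} also appears there.

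\subsection{Proof strategy}

The trace norm is not differentiable at a singular matrix. If $\sigma-\rho$ has a kernel, a correction to $\rho$ incurs a first-order cost on that kernel. We rotate a $k$-dimensional subspace toward unknown directions, and we tilt that subspace by an unknown angle of order $(k/d)^{1/4}$. Below the threshold, every correction overlaps the kernel by more than it correlates with the rotation.

The matching procedure removes this obstruction. It first isolates the part of a purification that has leaked out of the support of $\rho$. The ancilla of this part has dimension only $r$, and tomography of that ancilla reveals the tilt. A small step along a noisy unbiased estimate then has only a second-order cost.

For thin spectra, the dominant error is a tall Gaussian matrix that is almost orthogonal to the signal, so shrinkage can be analyzed exactly. For large radii, the dominant difficulty is new mass of high rank. That problem reduces to finding a state with small but nontrivial overlap with an arbitrary unknown state.

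\section{Preliminaries}\label{sec:facts}

\subsection{Matrix norms and square roots}

We use the inequalities $\norm{XY}_1\le\norm X_\HS\norm Y_\HS$ and $\norm X_1\le\sqrt{\rk X}\,\norm X_\HS$ freely~\cite{Bhatia}. For a Hermitian $H$ and a projector $P$, with $P^\perp=I-P$,
\begin{equation}\label{eq:block}
 \norm{P^\perp HP}_1\le\tfrac12\norm H_1.
\end{equation}
We call a square matrix $A$ a purification of $AA^\dagger$, identifying it with the vector $\vecop(A)$. The Powers--St\o rmer inequality~\cite{PS} states that $\norm{\sqrt X-\sqrt Y}_\HS^2\le\norm{X-Y}_1$ for $X,Y\succeq0$. Hence, for any purification $A$ of $\sigma\in\cB_R(\rho)$,
\begin{equation}\label{eq:close}
 \norm{A-A_0}_\HS\le\sqrt{2R}\quad\text{for some purification $A_0$ of $\rho$}.
\end{equation}
We write $F(\sigma,\tau)=\norm{\sqrt\sigma\sqrt\tau}_1^2$, so that $T\le\sqrt{1-F}$. Finally, put
\[
 f(x,y)=(x^{-2}+y^{-2})^{-1/2}.
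\]
This function is concave and homogeneous of degree one. It is increasing and $1$-Lipschitz in each variable.

\begin{lemma}\label{lem:parallel}
For positive definite $X,Y$, we have $\Tr(X^{-2}+Y^{-2})^{-1/2}\le f(\Tr X,\Tr Y)$.
\end{lemma}
\begin{proof}
Let $x_i,y_i$ be the eigenvalues in increasing order. By Ky Fan's inequality, the spectrum of $X^{-2}+Y^{-2}$ is majorized by $(x_i^{-2}+y_i^{-2})_i$. Since $u^{-1/2}$ is convex, the left side is at most $\sum_if(x_i,y_i)$. A concave homogeneous function is superadditive, which gives the claim.
\end{proof}

\subsection{Purification-based estimators}

We use three known results.

\emph{High-accuracy bounds}~\cite{Li}. There is a universal $c_0>0$ such that
\begin{equation}\label{eq:li}
 N\le C\Gamma/\eps^2\ \text{ for }0<\eps<R,\qquad
 N\ge c\Gamma/\eps^2\ \text{ for }0<\eps\le c_0R.
\end{equation}

\emph{The outcome law.} A fixed channel converts $\sigma^{\otimes n}$ into $n$ copies of one random $d\times d$ purification $A$~\cite{TWZ}. Given $A$, Hayashi's measurement on $n$ copies returns a matrix $\widehat V$ of unit Hilbert--Schmidt norm. Up to a phase, it has the law of the normalization of $\sqrt XA+G-zA$~\cite[Section 5.2]{Li}. Here $G$ has independent standard complex Gaussian entries, $z=\Tr A^\dagger G$, and $X\sim\mathrm{Gamma}(n+1,1)$ is independent of $G$. Equivalently,
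\begin{equation}\label{eq:law}
 \widehat V\propto\widehat A=A+\Xi,\qquad \Xi=G/\xi,\qquad \xi=\sqrt X-z.
\end{equation}
The variable $|\xi-\sqrt n|$ is bounded in probability. The state $\widehat V\widehat V^\dagger$ has expected infidelity at most $d^2/n$.

\emph{An unbiased estimator}~\cite[Theorem 1.9]{PSTW}. There is an $n$-copy measurement that returns a state $\omega_1$ and an integer $\ell$, with $\E\ell\le\min\{d,2\sqrt n\}$, such that
\begin{equation}\label{eq:unbiased}
 \widetilde\sigma=\frac{n+d\ell}{n}\,\omega_1-\frac\ell n I=\sigma+Z,\qquad \E Z=0.
\end{equation}
The second moment $\E\,\widetilde\sigma^{\otimes2}$ equals
\[
 \frac{n-1}n\sigma^{\otimes2}
 +\Bigl(\frac{\sigma\otimes I+I\otimes\sigma}n+\frac{\E\ell}{n^2}\Bigr)\mathrm{SWAP}
\]
minus a nonnegative combination of terms $X\otimes X$ with $X$ Hermitian. Testing against $B\otimes B^\dagger$ gives, for every matrix $B$,
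\begin{equation}\label{eq:var}
 \E|\Tr BZ|^2\le\frac{\Tr\sigma(BB^\dagger+B^\dagger B)}n+\frac{\E\ell}{n^2}\norm B_\HS^2.
\end{equation}
Summing over matrix units, we obtain, for projectors $P',P''$ of ranks $k',k''$,
\begin{equation}\label{eq:blockvar}
 \E\norm{P'ZP''}_\HS^2\le\frac{k''\Tr P'\sigma+k'\Tr P''\sigma}n+\frac{k'k''\,\E\ell}{n^2}.
\end{equation}

\section{A threshold from a hidden kernel}\label{sec:threshold}

\subsection{Few copies do not locate a random subspace}

Let $\mathrm U(m)$ act on $\mathbb C^{d'}=\mathbb C^m\oplus\mathbb C^{d'-m}$ through the first summand. It acts on $d'\times d'$ matrices by conjugation, and hence on $n$-fold tensor products of matrices. Write $\psi_g$ for the image of a vector $\psi$ under $g$. Let $\Pi_D$ project onto the sum of the irreducible subrepresentations whose highest weights have all entries in $[-D,D]$.

\begin{lemma}[Posterior of a random subspace]\label{lem:hidden}
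Let $A=A_0+A_1$ have unit Hilbert--Schmidt norm. Suppose that $A_0$ commutes with $\mathrm U(m)$, that $\rk A_1\le k$ with $k\ge1$, and that $\norm{A_1}_\op^2\le\theta$. Put $D=k+\lceil200n\theta\rceil$. Then
\begin{equation}\label{eq:truncate}
 \norm{(I-\Pi_D)\vecop(A)^{\otimes n}}_2^2\le e^{-k}.
\end{equation}
Moreover, let $\psi=\Pi_D\psi$, let $M\succeq0$, and let $P$ be a projector on $\mathbb C^m$ of rank at most $k$. Then
\begin{equation}\label{eq:posterior}
 \int gPg^\dagger\,\langle\psi_g,M\psi_g\rangle\,dg
 \preceq C\,\frac{k+n\theta}{m}\,I\int\langle\psi_g,M\psi_g\rangle\,dg.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar A$ be the group average of $A$, and put $A_2=A-\bar A$. Then $\bar A\perp A_2$, $\norm{A_2}_\op^2\le4\theta$, and $\norm{A_2}_\HS^2\le k\theta$. Let $\tau=(\tau_i)$ be the squared singular values of $A_2$.

Expand $\vecop(\bar A+A_2)^{\otimes n}$ according to the set of positions occupied by $A_2$. Different sets give vectors in orthogonal invariant subspaces. By Schur--Weyl duality, $\vecop(A_2)^{\otimes l}$ is an orthogonal sum over partitions $\mu$ of $l$. The $\mu$ term has squared norm $f^\mu s_\mu(\tau)$, where $f^\mu$ counts standard tableaux and $s_\mu$ is the Schur polynomial. It lies in a representation whose weights have entries in $[-\mu_1,\mu_1]$.

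Now draw a word of length $n$ with independent letters, equal to $i$ with probability $\tau_i$ and blank otherwise. By the RSK correspondence, the left side of~\eqref{eq:truncate} is at most the probability that the nonblank letters contain a weakly increasing subsequence of length $D$. This is at most $\binom nDh_D(\tau)$, where $h_D$ is the complete homogeneous symmetric polynomial. With $y=1/(8\theta)$,
\[
 h_D(\tau)\le y^{-D}\prod_i(1-y\tau_i)^{-1}\le(8\theta)^De^{k/4}.
\]
The probability is therefore at most $(8en\theta/D)^De^{k/4}\le e^{-2D+k/4}\le e^{-k}$.

For~\eqref{eq:posterior}, normalize $\langle\psi_g,M\psi_g\rangle$ to a probability density on the group. Its Fourier expansion involves only weights with entries in $[-2D,2D]$. Fix a unit vector $x\in\mathbb C^m$ and put $u=\norm{Pg^\dagger x}_2^2$. Set $D'=2D+k$ and $u_0=D'/m$. It suffices to prove $\E u\le Cu_0$. We may assume $u_0\le1/8$ and $k'=\rk P\ge1$.

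The density of $w=g^\dagger x$ on the sphere is obtained by averaging over the stabilizer of $x$. Spherical harmonics of bidegree $(p,q)$ have extreme weight entries of absolute values $p$ and $q$. The density is thus a polynomial of degree at most $2D$ in each of $w$ and $\bar w$. Averaging over $\mathrm U(k')\times\mathrm U(m-k')$ gives a polynomial in $u$ of degree at most $2D$. Under Haar measure $u$ has the $\mathrm{Beta}(k',m-k')$ law. So the density of $u$ is
\[
 q(u)(1-u)^{m-k'-1},\qquad \deg q\le D',\quad q\ge0\text{ on }[0,1].
\]
Let $\bar q$ be the average of $q$ on $[0,u_0]$. Then $u_0\bar q(1-u_0)^{m-k'-1}\le1$, and $q\le2\bar q$ on at least half of that interval.

The Remez inequality~\cite{BE} states that $\sup_J|q|\le(4|J|/|J'|)^{D'}\sup_{J'}|q|$ for a measurable subset $J'$ of an interval $J$. It gives $q(yu_0)\le2\bar q(8y)^{D'}$ for $y\ge1$. Since $m-k'-1\ge m/2$, the density of $u/u_0$ at $y\ge1$ is at most
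\[
 2\bigl(8y\,e^{-(y-1)/2}\bigr)^{D'}.
\]
The bracket is less than one for $y\ge20$ and decays exponentially. Hence $\E u/u_0\le C$.
\end{proof}

If $g$ is Haar distributed and $\psi_g$ is measured, \eqref{eq:posterior} bounds the posterior mean of $gPg^\dagger$ in operator norm for every outcome. It therefore applies to test vectors chosen after the measurement.

\subsection{Construct the family}

We now prove Theorem~\ref{thm:threshold}. Let $K$ be a large universal integer, to be fixed below, and put
\[
 k=\lfloor j/(4K)\rfloor,\qquad \lambda=\lambda_j,\qquad
 s=(Kk/d)^{1/4},\qquad \sin\gamma=R/(k\lambda).
\]
We choose $r_0$ and $c$, depending on $K$, so that $k\ge10$ and~\eqref{eq:threshold} implies
\begin{equation}\label{eq:nu}
 \sin\gamma\le\tfrac12,\qquad \nu:=n\lambda\sin^2\gamma\le\sqrt{kd}.
\end{equation}

Let $E$ be the isometry onto the first $k$ eigenvectors of $\rho$. Let $\mathcal N$ be the span of the next $Kk$ eigenvectors, and let $\mathcal M$ be the span of the rest. Then $\dim\mathcal M\ge d/2$. The projector $P_1$ onto $\mathcal M^\perp$ satisfies $\lambda P_1\preceq\rho$.

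Draw independent Haar isometries $B:\mathbb C^k\to\mathcal N$ and $U:\mathbb C^k\to\mathcal M$, and define
\[
 V=\sqrt{1-s^2}\,E+sB,\qquad V'=\cos\gamma\,V+\sin\gamma\,U,\qquad
 \Delta=\lambda(V'V'^\dagger-VV^\dagger).
\]
The matrix $\sigma=\rho+\Delta$ is a state, because $\lambda VV^\dagger\preceq\rho$. Expanding gives
\[
 \Delta=\lambda\sin\gamma\,W,\qquad
 W=\sin\gamma\,(UU^\dagger-VV^\dagger)+\cos\gamma\,(UV^\dagger+VU^\dagger).
\]
Since $W^2=UU^\dagger+VV^\dagger$, we have $T(\sigma,\rho)=k\lambda\sin\gamma=R$. The kernel of $\Delta$ has projector $P_0=I-UU^\dagger-VV^\dagger$.

\subsection{Every correction pays on the kernel}

\begin{lemma}\label{lem:kernel}
Let $H$ be Hermitian with $\Tr H=0$. Put $L=I-(1-s)EE^\dagger$ and $\widetilde H=LHL$. Then
\[
 \norm{\Delta-H}_1\ge2R+\tfrac12\norm{\widetilde H}_1
 -6\bigl(\norm{\widetilde HB}_1+s^{-1}\norm{\widetilde HU}_1\bigr).
\]
\end{lemma}

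\begin{proof}
Testing $\Delta-H$ against the contraction $W-\operatorname{sgn}(P_0HP_0)$ gives
\[
 \norm{\Delta-H}_1\ge2R-\Tr WH+\norm{P_0HP_0}_1.
\]
As $\Tr H=0$, we may replace $W$ in the middle term by
\[
 W+\sin\gamma\,I=2\sin\gamma\,UU^\dagger+\cos\gamma\,(UV^\dagger+VU^\dagger)+\sin\gamma\,P_0.
\]
We have $HU=L^{-1}\widetilde HU$ and $\norm{L^{-1}}_\op=1/s$. Using $\sin\gamma\le1/2$, we obtain
\begin{equation}\label{eq:firstorder}
 \norm{\Delta-H}_1\ge2R+\tfrac12\norm{P_0HP_0}_1-3s^{-1}\norm{\widetilde HU}_1.
\end{equation}
To bound the kernel term, consider
\[
 J=(I-EE^\dagger-BB^\dagger-UU^\dagger)+\bigl(sE-\sqrt{1-s^2}\,B\bigr)E^\dagger.
\]
This is a partial isometry with $P_0J=J$. It factors as $J=L(I-Q)$, where
\[
 Q=B\bigl(B+\sqrt{1-s^2}\,E\bigr)^\dagger+UU^\dagger,\qquad\norm Q_\op\le\sqrt2.
\]
Consequently,
\begin{align*}
 \norm{P_0HP_0}_1&\ge\norm{(I-Q)^\dagger\widetilde H(I-Q)}_1
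 \ge\norm{\widetilde H}_1-(2+\sqrt2)\norm{\widetilde HQ}_1\\
 &\ge\norm{\widetilde H}_1-5\norm{\widetilde HB}_1-5\norm{\widetilde HU}_1.
\end{align*}
Substituting into~\eqref{eq:firstorder} and using $s\le1$ proves the lemma.
\end{proof}

\subsection{Complete the lower bound}

Give the procedure $n$ copies of the pure state with $2d\times2d$ matrix
\[
 A=\sqrt\lambda\,(P_1+\Upsilon)\oplus(\rho-\lambda P_1)^{1/2},\qquad \Upsilon=(V'-V)V^\dagger.
\]
The two diagonal blocks of $AA^\dagger$ sum to $\sigma$. A fixed channel therefore maps this pure state to $\sigma$, and it suffices to prove the bound for this stronger experiment. The random matrix $A$ is a Haar-random conjugate of a fixed matrix under $\mathrm U(\mathcal N)\times\mathrm U(\mathcal M)$.

We apply Lemma~\ref{lem:hidden} to each factor. For $\mathrm U(\mathcal M)$ take $A_1=\sqrt\lambda\sin\gamma\,UV^\dagger$. It has rank $k$, and $n\theta=\nu$. For $\mathrm U(\mathcal N)$ take
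\[
 A_1=\sqrt\lambda\,(P_{\mathcal N}\Upsilon+P_{\mathcal N}^\perp\Upsilon P_{\mathcal N}).
\]
It has rank at most $2k$ and operator norm at most $3\sqrt\lambda\,s\sin\gamma$, so we may take $n\theta=9s^2\nu$.

The two resulting projectors $\Pi_D$ commute with each other and with both groups. Apply them to $\vecop(A)^{\otimes n}$ and renormalize. By~\eqref{eq:truncate}, this changes the joint law of $(B,U)$ and the outcome $Y$ by at most $\sqrt{2e^{-k}}<0.05$ in total variation. In the modified experiment, use~\eqref{eq:posterior} for one group with the other held fixed, and then integrate. By~\eqref{eq:nu} and $s^2\nu\le\sqrt K\,k$,
\[
 \E[BB^\dagger\mid Y]\preceq\kappa^2I,\qquad
 s^{-2}\,\E[UU^\dagger\mid Y]\preceq\kappa^2I,\qquad \kappa^2=C/\sqrt K.
\]
Fix $K$ so that $24\kappa\le0.05$.

Take $H=\widehat\sigma-\rho$, which is determined by $Y$, and diagonalize $\widetilde H=\sum_ih_ix_ix_i^\dagger$. Since $\norm{\widetilde HB}_1\le\sum_i|h_i|\norm{B^\dagger x_i}_2$, and likewise for $U$, Cauchy--Schwarz gives
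\[
 \E\bigl[6(\norm{\widetilde HB}_1+s^{-1}\norm{\widetilde HU}_1)\mid Y\bigr]\le12\kappa\norm{\widetilde H}_1.
\]
By Lemma~\ref{lem:kernel} and Markov's inequality, $T(\widehat\sigma,\sigma)\ge R$ with probability at least $0.95$ in the modified experiment. The probability in the original experiment is at least $0.9$, and so this also holds at some member of the family.

The same two inequalities give $\E T(\widehat\sigma,\sigma)\ge R$ in the modified experiment. Replacing any output with $T(\widehat\sigma,\rho)>2R$ by $\rho$ can only decrease the loss, so we may assume that the loss is at most $3R$. The original expected loss is then at least $R-3R\sqrt{2e^{-k}}$. This proves Theorem~\ref{thm:threshold}.\qed

\section{Lower bounds that depend on the improvement}\label{sec:lower}

\subsection{The spectral term with its exact constant}\label{sec:spectral}

\begin{proposition}\label{prop:spectral}
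Let $1\le k\le d/6$ and $\zeta=\sqrt{k/d}+kR/S_k^2$. There is a universal $C_1$ such that, whenever $C_1\zeta\le1$,
\[
 N(\rho,R,\eps)\ge dS_k^2\Bigl(\frac{(1-C_1\zeta)^2}{\eps^2}-\frac1{R^2}\Bigr).
\]
In particular, $N\ge\eta\,dS_k^2/(4\eps^2)$ if $C_1\zeta\le\eta/2$.
\end{proposition}

\begin{proof}
Let $P$ project onto the first $k$ eigenvectors $e_1,\dots,e_k$, and let $\Lambda=\sqrt\rho\,P$. Let $U$ be a Haar isometry from the range of $P$ into its orthogonal complement, with columns $u_1,\dots,u_k$. Put
\[
 a=\frac{R}{(1+\zeta)S_k},\qquad h=1+a^2k\le1+\zeta,\qquad
 A=\frac{\sqrt\rho+aU}{\sqrt h},\qquad\sigma=AA^\dagger.
\]
Then $T(\sigma,\rho)\le aS_k+a^2k\le R$. We give the procedure $\vecop(A)^{\otimes n}$.

Let $\Pi$ project onto the range of $P^\perp\widehat\sigma P$, which has dimension at most $k$. Put $W=\Pi^\perp U$. Let $\delta_i$ be the distance from $u_i$ to the span of the range of $\Pi$ and the other columns of $U$. Then $W^\dagger W\succeq\delta_i^2e_ie_i^\dagger$, and operator monotonicity of the square root gives $|W|_{ii}\ge\delta_i$. By~\eqref{eq:block},
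\begin{equation}\label{eq:columns}
 T(\widehat\sigma,\sigma)\ge\frac ah\norm{W\Lambda}_1\ge\frac ah\Tr|W|\Lambda
 \ge\frac ah\sum_{i\le k}\sqrt{\lambda_i}\,\delta_i.
\end{equation}

Fix $i$ and reveal the other columns. Then $u_i$ is uniform on the sphere of a space of dimension $m=d-2k+1$. Averaging over its phase reduces the experiment to $u_i^{\otimes l}$ with a known $l\sim\mathrm{Bin}(n,a^2/h)$. Also $\delta_i\ge\norm{\Pi'^\perp u_i}_2$ for a rank-$k$ projector $\Pi'$ on that space, determined by the outcome.

For fixed $\Pi'$ and $y$, consider the operator
\[
 \binom{l+m-1}l\int\mathbf1\{\norm{\Pi'^\perp u}_2^2\le y\}\,(uu^\dagger)^{\otimes l}\,du
\]
on the symmetric subspace. It is diagonal in a monomial basis adapted to $\Pi'$. Its eigenvalues are $\Prb\{\mathrm{Beta}(m-k+l',k+l-l')\le y\}$ for $0\le l'\le l$, and the largest is at $l'=0$. The traces of the POVM elements sum to $\binom{l+m-1}l$. It follows that $\delta_i^2$ stochastically dominates $G_1/(G_1+G_2)$, where, given $l$, the variables $G_1\sim\mathrm{Gamma}(m-k,1)$ and $G_2\sim\mathrm{Gamma}(k+l,1)$ are independent.

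Put $\delta_*^2=d/(d+na^2)$, $\alpha=G_1/d$, and $\beta=(G_1+G_2)/(d+na^2)$. Then $\E\alpha\ge1-3k/d$, $\E\beta\le1$, and both variances are at most $2/d$. Hence
\[
 \E(1-\delta_i/\delta_*)_+\le\E(1-\alpha/\beta)_+
 \le\E(1-\alpha)_++\E(\beta-1)_+\le C\sqrt{k/d}.
\]
By~\eqref{eq:columns} and Markov's inequality, with probability at least $0.9$ the loss is at least
\[
 (1-C\zeta)\,aS_k\delta_*\ge(1-C_1\zeta)\Bigl(\frac1{R^2}+\frac n{dS_k^2}\Bigr)^{-1/2}.
\]
For a successful procedure the right side is at most $\eps$. Solving for $n$ gives the first claim. The second follows from $(1-\eta/2)^2-(1-\eta)^2\ge\eta/4$.
\end{proof}

\subsection{The radius term}\label{sec:radiuslower}

\begin{proposition}\label{prop:radiuslower}
For every center and radius, $N(\rho,R,\eps)\ge c\,\eta^2d^2/R$ whenever $\eta\ge C/d$.
\end{proposition}

\begin{proof}
Let $k=\lfloor c_1\eta d\rfloor\ge10$ for a small constant $c_1$, and suppose that $n\le k^2/R$. Take $\sigma=(1-R)\rho+RP/k$, where $P$ is a Haar-random projector of rank $k$. This state lies in the ball. Apply Lemma~\ref{lem:hidden} with $m=d$ to $A=\sqrt{R/k}\,P\oplus\sqrt{(1-R)\rho}$. After a modification of total variation at most $e^{-k/2}$, we have $\E[P\mid Y]\preceq(Ck/d)I$.

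Put $H=\widehat\sigma-(1-R)\rho$. Success requires $\norm H_1\le3R$. Since
\[
 T(\widehat\sigma,\sigma)\ge\Tr P(\sigma-\widehat\sigma)\ge R-\Tr P|H|,
\]
it also requires $\Tr P|H|\ge\eta R$. By Markov's inequality, the success probability is at most $3Ck/(\eta d)+e^{-k/2}$. This is less than $2/3$ for small $c_1$.
\end{proof}

\section{Upper bounds from purification-based tomography}\label{sec:upper}

\subsection{An adaptive procedure at a nearly flat center}

\begin{proposition}\label{prop:flat}
There is a universal $K$ with the following property. If $\rho$ is nearly flat of rank $r$ and $\sqrt{r/d}\le\eta\le1/K$, then $N(\rho,R,(1-\eta)R)\le3n$, where
\[
 n=\Bigl\lceil K\Bigl(\frac{\eta dr}{R^2}+\frac{d^2}R\Bigr)\Bigr\rceil.
\]
\end{proposition}

\begin{proof}
Let $P$ project onto the support of $\rho$. Put $\Delta=\sigma-\rho$ and $\phi=K^{-1/4}\sqrt\eta$. The hypotheses give
\begin{equation}\label{eq:scales}
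 \frac dn\le\frac R{Kd}\le\frac{\phi^2R}r,\qquad
 \frac rn\le\frac{R^2}{K\eta d}\le\frac{\phi^2R^2}r.
\end{equation}
In this proof, $\lesssim$ hides a universal constant independent of $K$. When the left side is random, the inequality holds with probability at least $1-10^{-3}$ given the earlier steps, by Markov's inequality or a standard Gaussian norm bound. We use fewer than a hundred such inequalities, and we take $K$ large at the end.

\emph{Step 1: Remove the heavy directions outside the support.}
Purify $2n$ copies together and condition on the purification $A$. Apply Hayashi's measurement to $n$ of them. In~\eqref{eq:law} we have $\norm\Xi_\op^2\lesssim d/n$ and $\norm\Xi_\HS^2\lesssim R$.

Let $\sqrt\rho\,\Phi^\dagger$ be a purification of $\rho$ nearest to $\widehat V$, where $\Phi$ is an isometry defined on the range of $P$. Absorbing the unknown phase into $A$ and using~\eqref{eq:close}, we get
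\begin{equation}\label{eq:align}
 \norm{A-\sqrt\rho\,\Phi^\dagger}_\HS\lesssim\sqrt R.
\end{equation}
Let $r_2=\lceil r/\phi^2\rceil$, so that $r_2\le2\sqrt K\eta d\le d/2$. Let $P_2\preceq P^\perp$ project onto the leading $r_2$ left singular vectors of $P^\perp\widehat V$, and put $P_3=P^\perp-P_2$. Since $\norm{P^\perp A}_\HS^2=\Tr P^\perp\sigma\le R$, we have $\norm{P_3\widehat A}_\op^2\lesssim R/r_2$. With~\eqref{eq:scales}, this gives
\begin{equation}\label{eq:light}
 \norm{P_3A}_\op^2\lesssim\phi^2R/r.
\end{equation}

\emph{Step 2: Learn the ancilla of the leaked part.}
Put $X_0=P_3A\Phi$. On each remaining purified copy, measure whether the system lies in the range of $P_3$ and the ancilla in the subspace defined by $\Phi$. Keep only the ancilla if so, and output a flag otherwise. This produces the $(r+1)$-dimensional state
\[
 (X_0^\dagger X_0)^T\oplus(1-\norm{X_0}_\HS^2).
\]
Estimate it to infidelity $\lesssim r^2/n$, and let $Y_0$ be the square root of the transposed first block of the estimate.

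Fidelity does not decrease under pinching, so
\[
 \Tr Y_0^2+\norm{X_0}_\HS^2-2\norm{X_0Y_0}_1\lesssim r^2/n.
\]
By polar decomposition there is therefore a map $O=OP_3$ onto the range of $P$ such that
\[
 OO^\dagger=P,\qquad O^\dagger OX_0=X_0,\qquad\norm{Y_0-OX_0}_\HS^2\lesssim r^2/n.
\]
The procedure does not know $O$. Set $Y=Y_0\sqrt\rho$. Since $P_3\Delta=P_3AA^\dagger$, combining~\eqref{eq:scales}--\eqref{eq:light} yields
\begin{equation}\label{eq:leak}
 \norm{P_3\Delta-O^\dagger Y}_\HS\lesssim\phi R/\sqrt r.
\end{equation}
The same bound holds for $E=Y-O\Delta$.

\emph{Step 3: Estimate the other blocks.}
Apply~\eqref{eq:unbiased} to $n$ fresh copies to obtain $\widetilde\sigma=\sigma+Z$. By~\eqref{eq:blockvar},
\begin{equation}\label{eq:other}
 \norm{P^\perp ZP^\perp}_1\lesssim\frac R{\sqrt K},\qquad
 \norm{(P+P_2)ZP}_1\lesssim\sqrt{\frac{rr_2}n}\lesssim\frac R{K^{1/4}},\qquad
 \norm{P_3ZP}_\HS^2\lesssim\frac dn.
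\end{equation}
Suppose that $\norm Y_1\le R/8$. Then $\norm{P_3\sigma P}_1\le R/8+C\phi R$ by~\eqref{eq:leak}. Delete the blocks $P_3\widetilde\sigma P$ and $P\widetilde\sigma P_3$, and output a state nearest to the result in trace norm. Its error is at most $2(R/8+CK^{-1/4}R)\le R/2$.

\emph{Step 4: Otherwise, take a small step.}
Suppose that $\norm Y_1>R/8$. Let $M$ and $M'$ be the right and left singular projectors of $Y$ for singular values at least $R/(16r)$. Let $Y^+$ be the pseudoinverse of $YM$. Then
\[
 \norm{YM}_1\ge R/16,\qquad\norm{Y^+}_\op\le16r/R,\qquad M=Y^+Y=Y^+O\Delta+Y^+E.
\]
The last identity says that the known projector $M$ almost annihilates the kernel of $\Delta$. Put $H=P_3\widetilde\sigma M$ and $t=10^4\eta$. We claim that
\begin{equation}\label{eq:gain}
 \norm{\Delta-tH}_1\le2R-10\eta R.
\end{equation}

Write $P=P_a+P_b$, where $P_b$ is the spectral projector of $P\sigma P$ above $4/r$. Then $\Tr P_b\sigma\le\Tr P_b\rho+R\le\frac12\Tr P_b\sigma+R$, so $\Tr P_b\sigma\le2R$. With $Z_a=P_3ZP_a$, inequality~\eqref{eq:blockvar} gives
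\begin{equation}\label{eq:Za}
 \norm{P_3ZP_b}_1\lesssim\sqrt{\frac{rdR}n}\le\frac R{\sqrt K},\qquad
 \norm{\E\,(Z_aY^+)^\dagger Z_aY^+}_\op\lesssim\frac d{nr}\cdot\frac{r^2}{R^2}\le\frac1{K\eta}.
\end{equation}
Here the expectation is over Step 3 only. Let $\Pi=O^\dagger M'O$, which is a projector, and let $\Omega=\Pi+Z_aY^+O$. Then
\[
 H-\Omega\Delta=(P_3\Delta-O^\dagger Y)M+O^\dagger M'E+Z_aY^+E+P_3ZP_bM.
\]
Each term has rank at most $r$. By~\eqref{eq:leak} and~\eqref{eq:Za},
\begin{equation}\label{eq:rem}
 \norm{H-\Omega\Delta}_1\lesssim\phi R+\frac{\phi R}{\sqrt{K\eta}}+\frac R{\sqrt K}\lesssim\frac R{K^{1/4}}.
\end{equation}

For any matrix $X$ we have $\norm{X\Delta}_1^2\le\norm\Delta_1\Tr X|\Delta|X^\dagger$. Taking $X=I-t\Omega$ and applying the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:expand}
 \norm{(I-t\Omega)\Delta}_1\le2R-t\Tr\Pi|\Delta|+t|\Tr BZ|+\tfrac12t^2\Tr\Omega|\Delta|\Omega^\dagger,
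\end{equation}
where $B=P_aY^+O|\Delta|P_3$. We bound the three terms in turn.

First, $\norm{\Pi\Delta}_1\ge\norm{YM}_1-\norm E_1\ge R/20$. Taking $X=\Pi$ above gives $\Tr\Pi|\Delta|\ge R/800$.

Second, $\norm B_\HS\le\norm{M-Y^+E}_\HS\lesssim\sqrt r$. Both $P_a\sigma P_a$ and $P_3\sigma P_3$ have operator norm $\lesssim1/r$. Hence~\eqref{eq:var} gives $|\Tr BZ|\lesssim n^{-1/2}\le R/\sqrt K$.

Third, \eqref{eq:Za} and $K\eta\le1$ give $t\Tr\Omega|\Delta|\Omega^\dagger\lesssim tR/(K\eta)\lesssim R/K$.

For large $K$, \eqref{eq:rem} and~\eqref{eq:expand} now give $\norm{\Delta-tH}_1\le2R-tR/1000$, which is~\eqref{eq:gain}.

\emph{Step 5: Output a state.}
Let $\rho^+$ be the inverse of $\rho$ on its support. Since $H=P_3HP$,
\[
 (I+\tfrac t2H\rho^+)\,\rho\,(I+\tfrac t2H\rho^+)^\dagger
 =\rho+\tfrac t2(H+H^\dagger)+\tfrac{t^2}4H\rho^+H^\dagger.
\]
This positive matrix has trace $1+b$, where $b\le t^2r\norm H_\HS^2\lesssim t^2R$ by~\eqref{eq:scales}, \eqref{eq:light} and~\eqref{eq:other}. As $\eta\le1/K$, we have $b\le\eta R$ for large $K$. Output its normalization $\widehat\sigma$. Taking the Hermitian part does not increase the trace norm, so
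\[
 T(\widehat\sigma,\sigma)\le\tfrac12\norm{\Delta-tH}_1+b\le(1-\eta)R.\qedhere
\]
\end{proof}

\subsection{Shrinkage for thin spectra}\label{sec:thin}

The next two procedures share some notation. Let $P$ project onto the first $k$ eigenvectors of $\rho$. Subscripts $1$ and $2$ denote the rows selected by $P$ and $P^\perp$. For $\widehat A=A+\Xi$ as in~\eqref{eq:law}, write the polar decomposition
\[
 \widehat A_1=\widehat\Lambda\Phi^\dagger,
\]
where $\Phi$ is a $d\times k$ isometry and $\widehat\Lambda$ is almost surely positive definite. The symbols $o_P$ and $O_P$ are uniform over $\sigma\in\cB_R(\rho)$ and its purifications. With $\tau=\sqrt{d/n}$, we have $\norm\Xi_\op=O_P(\tau)$.

\begin{proposition}\label{prop:thin}
Under the hypotheses of Theorem~\ref{thm:three}(b), for each fixed $\iota>0$, eventually $N(\rho,R,\eps)\le n:=\lceil(1+\iota)dS^2(\eps^{-2}-R^{-2})\rceil$.
\end{proposition}

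\begin{proof}
It suffices to treat an arbitrary sequence of admissible $\eps$. Choose $k=o(d)$ with $S_k/S\to1$, and put $v=\tau S$. Then $v=O(\eps)$ and $d\tau=S\cdot O(dR/S^2)=o(S)$. In particular $d\tau^2=o(v)$. By~\eqref{eq:close},
\[
 \norm A_1\le S+\sqrt{2dR}=(1+o(1))S,\qquad
 \norm{A_2}_1\le S-S_k+\sqrt{2dR}=o(S).
\]

Put $Y=\widehat A_2\Phi$ and $\tau'=\tau\norm{\widehat A}_\HS=\tau(1+o_P(1))$. Define $\widetilde A$ by
\[
 \widetilde A_1=\widehat A_1,\qquad
 \widetilde A_2=\widehat A_2-\tau'^2\,Y(Y^\dagger Y)^{-1}\Phi^\dagger.
\]
The output is the normalization of $\widetilde A\widetilde A^\dagger$. It does not change if $\widehat A$ is multiplied by a scalar, so it is a function of the outcome $\widehat V$.

Write $Y=X_0+\Xi_2\Phi$ with $X_0=A_2\Phi$. The range of $\Phi$ lies in the span $\mathcal F$ of the columns of $A_1^\dagger$ and $G_1^\dagger$. This space has dimension at most $2k$ and is independent of $G_2$. The restriction of $G_2$ to $\mathcal F$ therefore has singular values $\sqrt d\,(1+o_P(1))$, and its component in $A_2\mathcal F$ has operator norm $O_P(\sqrt k)$. Hence there is an isometry $W$ with
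\[
 X_0^\dagger W=0,\qquad\norm{\Xi_2\Phi-\tau W}_\op=o_P(\tau).
\]
Let $Y'=X_0+\tau W$, so that $Y'^\dagger Y'=X_0^\dagger X_0+\tau^2I$. The map $Y\mapsto Y(Y^\dagger Y)^{-1}$ has derivative $O(\tau^{-2})$ in operator norm wherever the least singular value is at least $\tau/2$. It follows that
\[
 \norm{\widetilde A_2\Phi-X_0-E}_\op=o_P(\tau),\qquad\text{where }E=\tau W-\tau^2Y'(Y'^\dagger Y')^{-1}.
\]
It also follows that $\norm{\widetilde A-A}_\op=O_P(\tau)$. Using $W^\dagger Y'=\tau I$, we compute
\begin{equation}\label{eq:gram}
 E^\dagger E=\tau^2I-\tau^4(X_0^\dagger X_0+\tau^2I)^{-1}
 =\bigl(\tau^{-2}I+(X_0^\dagger X_0)^{-1}\bigr)^{-1}.
\end{equation}
The last expression, and its use below, extend by continuity to singular $X_0$.

We now compare the blocks of $\widetilde A\widetilde A^\dagger$ with those of $\sigma$ in trace norm. The lower diagonal blocks differ by $O_P(\tau\norm{A_2}_1+d\tau^2)=o_P(v)$. The restriction of $G_1$ to the range of $A_1^\dagger$ has operator norm $O_P(\sqrt k)$. So the upper diagonal blocks differ by $O_P(\sqrt{k/n}\,S+d\tau^2)=o_P(v)$. The normalization therefore also costs $o_P(v)$.

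The off-diagonal block is $\widetilde A_2\Phi\widehat\Lambda$. We have
\[
 \Tr\widehat\Lambda\le\norm A_1+O_P(k\tau)\le(1+o_P(1))S,\qquad
 \norm{X_0\widehat\Lambda-P^\perp\sigma P}_1=\norm{A_2\Xi_1^\dagger}_1=o_P(v).
\]
Thus $T(\widehat\sigma,\sigma)\le\norm{E\widehat\Lambda}_1+o_P(v)$. Moreover, $\norm{X_0\widehat\Lambda}_1\le R+o_P(v)$ by~\eqref{eq:block}. From~\eqref{eq:gram} and Lemma~\ref{lem:parallel},
\[
 \norm{E\widehat\Lambda}_1=\Tr\bigl((\tau\widehat\Lambda)^{-2}+|X_0\widehat\Lambda|^{-2}\bigr)^{-1/2}
 \le f(v,R)+o_P(v).
\]
Finally, the choice of $n$ gives $f(v,R)^{-2}\ge(1+\iota\eta_0)\eps^{-2}$. Since $v=O(\eps)$, the error is at most $\eps$ with probability tending to one.
\end{proof}

\subsection{Weak learning and large radii}

\begin{lemma}[Weak learning of an arbitrary state]\label{lem:weak}
There are universal $c_2>0$ and $n_0$ such that, for $n_0\le n\le d^2$, some $n$-copy procedure has the following property. For all states $\sigma,\sigma'$ with $T(\sigma,\sigma')\le0.01$, its output $\omega$ on $\sigma^{\otimes n}$ satisfies
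\[
 \Prb\{T(\omega,\sigma')\le1-c_2\sqrt n/d\}\ge0.9.
\]
\end{lemma}

\begin{proof}
Take $\omega=\frac12(\omega_1+I/d)$, with $\omega_1$ from~\eqref{eq:unbiased}. Let $q=\lfloor10^{-3}\sqrt n\rfloor$, and let $\Pi$ project onto the first $q$ eigenvectors of $\sigma'$.

Suppose first that $\Tr\Pi\sigma'\le1/2$. Since $\Pi^\perp\sigma'\preceq I/q$, both $\omega$ and $\sigma'$ dominate $\frac q{2d}\Pi^\perp\sigma'$. Hence $T(\omega,\sigma')\le1-q/(4d)$.

Suppose now that $\Tr\Pi\sigma'>1/2$. By~\eqref{eq:blockvar}, $\E\norm{\Pi Z\Pi}_1^2\le4\cdot10^{-6}$. With probability at least $0.9$ we therefore have both $\norm{\Pi Z\Pi}_1\le0.009$ and $\ell\le40\sqrt n$. On this event the positive matrix
\[
 M=\frac{n+d\ell}n\,\Pi\omega_1\Pi=\Pi\sigma\Pi+\Pi Z\Pi+\frac\ell n\Pi
\]
satisfies $\norm{M-\Pi\sigma'}_1\le0.1$. The Powers--St\o rmer inequality gives $\Tr\sqrt M\sqrt{\Pi\sigma'}\ge0.4$. Consequently,
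\[
 F(\omega,\sigma')\ge\tfrac12\norm{\sqrt{\omega_1}\sqrt{\Pi\sigma'}}_1^2
 \ge\frac{0.08\,n}{n+40d\sqrt n}\ge c\frac{\sqrt n}d.
\]
The claim follows from $T\le1-F/2$.
\end{proof}

\begin{proposition}\label{prop:radiusupper}
There are universal $K$ and $\eta_1>0$ with the following property. If $dR/S^2\to\infty$ and $\eta\le\eta_1$ is fixed, then eventually $N(\rho,R,(1-\eta)R)\le2n$, where $n=\lceil K\eta^2d^2/R\rceil$.
\end{proposition}

\begin{proof}
Take $K=8/c_2^2$ and $\eta_1=\min\{10^{-3},K^{-1/2}\}$. Choose $k=o(d)$ with $S^2/k=o(R)$, and use the notation of Section~\ref{sec:thin}. Then
\[
 \Tr P^\perp\sigma\le R+S^2/k=R+o(R),\qquad\tau^2=O(R/d).
\]

Use $n$ copies to obtain $\widehat V$. Decompose $\sigma=\sigma_{\rm low}+\sigma_{\rm rest}$ into the positive matrices
\[
 \sigma_{\rm low}=A\Phi\Phi^\dagger A^\dagger,\qquad
 \sigma_{\rm rest}=A(I-\Phi\Phi^\dagger)A^\dagger.
\]
By~\eqref{eq:close}, $\norm{A\Phi}_1\le S+\sqrt{2kR}$. Hence
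\[
 \norm{\widehat A\Phi\Phi^\dagger\widehat A^\dagger-\sigma_{\rm low}}_1
 =O_P(\tau S+\tau\sqrt{kR}+k\tau^2)=o_P(R).
\]
Also $\norm{\widehat A}_\HS^2=1+d^2/n+o_P(R)$, because $n^{-1/2}=O(\sqrt R/d)=o(R)$. So the observable matrix
\[
 \widehat\sigma_{\rm low}=(1+d^2/n)\,\widehat V\Phi\Phi^\dagger\widehat V^\dagger,
\]
normalized if its trace exceeds one, is within $o_P(R)$ of $\sigma_{\rm low}$.

Since $P\widehat A(I-\Phi\Phi^\dagger)=0$, we have $\Tr P\sigma_{\rm rest}\le\norm{\Xi_1}_\HS^2=o_P(R)$. It follows that
\begin{equation}\label{eq:rest}
 u:=\Tr\sigma_{\rm rest}\le R+o_P(R),\qquad
 \norm{\sigma_{\rm rest}-P^\perp\sigma_{\rm rest}P^\perp}_1=o_P(R).
\end{equation}

Measure $\{P,P^\perp\}$ on $n$ fresh copies. If at least $n'=\lceil nR/2\rceil$ of them give $P^\perp$, apply Lemma~\ref{lem:weak} to $n'$ of these to obtain $\omega$. Otherwise set $\omega=I/d$. Output
\[
 \widehat\sigma=\widehat\sigma_{\rm low}+(1-\Tr\widehat\sigma_{\rm low})\,\omega.
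\]
Its error is at most $\frac12\norm{u\omega-\sigma_{\rm rest}}_1+o_P(R)$.

If $u\le0.995R$, this bound already suffices. Suppose that $u>0.995R$. We have $P^\perp\sigma_{\rm rest}P^\perp\preceq P^\perp\sigma P^\perp$. By~\eqref{eq:rest}, outside an event of vanishing probability, $\Tr P^\perp\sigma\ge0.99R$ and $\sigma_{\rm rest}/u$ is within trace distance $0.01$ of the postselected state. There are then $n'$ postselected copies with probability tending to one, and eventually $n_0\le n'\le d^2$. Conditional on the first stage, Lemma~\ref{lem:weak} gives $T(\omega,\sigma_{\rm rest}/u)\le1-2\eta$ with probability at least $0.9$. The error is then at most $(1-2\eta)R+o_P(R)$.
\end{proof}

\section{Copy complexity}\label{sec:assemble}

For $\eps\le c_0R$, every lower bound that is stated up to a constant follows from~\eqref{eq:li}. In proving those bounds we may therefore assume $\eps\asymp R$.

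\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Here $\Gamma\asymp dr$. Theorem~\ref{thm:threshold} with $j=r$ gives $N\ge c\sqrt d\,r^{3/2}/R^2$. This is the required lower bound unless $\eta\ge C\sqrt{r/d}$. In that case $r\le d/6$. Proposition~\ref{prop:spectral} with $k=r$ has $\zeta\le\sqrt{r/d}+2R\le3\sqrt{r/d}$, and it gives $N\ge c\eta dr/\eps^2$.

For the upper bound put $\eta'=\max\{\eta,\sqrt{r/d}\}$. If $\eta'\le1/K$, apply Proposition~\ref{prop:flat} with $\eta'$, and note that $d^2/R\le\eta'dr/R^2$. If $\eta'>1/K$, use~\eqref{eq:li}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
In (a) and (b), $\Gamma=(1+o(1))dS^2$. For (a), take $j=\lceil\theta d\rceil$. The bulk condition gives $\lambda_j\ge\theta^2S^2/d^2$, so $j\lambda_j/R\to\infty$. Theorem~\ref{thm:threshold} gives the lower bound, and~\eqref{eq:li} gives the upper bound.

For (b), choose $k=o(d)$ with $S_k/S\to1$. Then $\zeta\to0$ in Proposition~\ref{prop:spectral}, and its bound matches that of Proposition~\ref{prop:thin}.

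In (c), $\Gamma=(1+o(1))d^2R$. The lower bound is Proposition~\ref{prop:radiuslower}. The upper bound is Proposition~\ref{prop:radiusupper} for $\eta\le\eta_1$, and~\eqref{eq:li} otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $k=\lfloor c_3\eta^2d\rfloor$, where $c_3\le1/6$ is small enough that $C_1\sqrt{k/d}\le\eta/4$. The assumption on $\eta$ ensures that $k\ge r_0$. Either $C_1kR/S_k^2>\eta/4$, or the last claim of Proposition~\ref{prop:spectral} applies. In both cases,
\[
 dS_k^2\le C(NR^2/\eta+d^2R).
\]
For each $j>k$, one of the conditions~\eqref{eq:threshold} fails at $n=N$. Therefore
\[
 \sqrt{\lambda_j}\le C\sqrt{R/j}+C\sqrt N\,R\,d^{-1/4}j^{-5/4}.
\]
Summing over $j>k$ gives $d(S-S_k)^2\le C(d^2R+NR^2\sqrt{d/k})$. Altogether,
\[
 dS^2\le C(NR^2/\eta+d^2R).
\]
If $dR\le cS^2$, the last term can be absorbed, and $N\ge c\eta\Gamma/R^2$. In general, Proposition~\ref{prop:radiuslower} gives $d^2R\le CNR^2/\eta^2$, and so $N\ge c\eta^2\Gamma/R^2$. The upper bound is~\eqref{eq:li}.

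For $R=1$, the lower bound is Proposition~\ref{prop:radiuslower}. The upper bound follows from Lemma~\ref{lem:weak} with $\sigma'=\sigma$ when $\eta\le c_2$, and from~\eqref{eq:li} otherwise.
\end{proof}

\section{Conclusion and future work}

The coefficient $\Gamma$ determines the cost of accurate tomography in a ball, but the first improvement on the center depends on finer features of the problem. In the regimes of Theorem~\ref{thm:three}, a bulk of eigenvalues makes that improvement as expensive as halving the error. A thin spectrum gives an exact Pinsker formula, and a dominant radius term gives a quadratic onset. At nearly flat centers and small radius, Theorem~\ref{thm:flat} resolves both the jump and the subsequent growth.

Three questions seem natural. The first is the order of the threshold for an arbitrary spectrum. Our construction hides the kernel using a single spectral scale, and mixing scales may raise the threshold. The second is the crossover $dR\asymp S^2$, where we have only the bounds of Corollary~\ref{cor:all}. The third is whether the adaptive step in Proposition~\ref{prop:flat} is needed, or whether the outcome of one center-independent measurement already attains the threshold.

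\section{Declaration of AI use}
This paper, including its proofs, was produced by an AI system. It has not been independently checked.

\end{document}
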